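\documentclass[12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IM}{\mathrm{IM}}
\newcommand{\set}{\mathrm{set}}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\cv}{\mathrm{cv}}
\newcommand{\avg}{\operatorname{avg}}

\title{Optimal Confidence Bands for a Partially Identified Regression Function: Covering the Function versus Covering the Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covering a partially identified function, in the sense of Imbens and Manski, can be cheaper \emph{in rate} than covering its identified set.
We study regression on $d$ covariates with a bounded interval-valued outcome. The regression function lies in a known H\"older ball of order $s$, and coverage must hold under every distribution of the data.
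We measure the expected average excess width over an interior region where the bounds happen to be smooth and about $\delta$ apart, under nondegeneracy conditions.
For $s>2$ the optimal order is $(\lambda/n)^{2/(4+d)}\bar\delta^{\,d(s-2)/\{s(4+d)\}}$, where $\bar\delta=\delta\vee(\log n/n)^{s/(2s+d)}$. Here $\lambda=\log n$ for covering the set, but $\lambda=\log(e/\bar\delta)$ for covering the function.
For fixed $\delta>0$, a uniform band is therefore as short in order as the best pointwise intervals.
For $s\le2$, and for the largest rather than the average excess, the two requirements have the same rate.
Our bands are valid in finite samples and do not require knowledge of $\delta$.
\end{abstract}

\noindent\textbf{Keywords:} Confidence band, conditional moment inequalities, optimal rate, partial identification

\noindent\textbf{JEL Classification:} C12, C14, C24

\section{Introduction}

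Empirical work often reports a curve, such as mean earnings by age or an average treatment effect by baseline income.
If the outcome is bracketed, or missing for unknown reasons, the data only place this curve between two bound functions (Horowitz and Manski, 2000; Manski and Tamer, 2002).

For scalar parameters, Imbens and Manski (2004) and Stoye (2009) show that a confidence interval can be shortened if it needs to cover only the true value and not the whole identified set.
Imai and Okamoto (2026) carry this idea to functions and propose a multiplier bootstrap band.
Their work raises the question of how much the weaker requirement can save in infinite dimensions.
In their setup the saving is limited. Every function between the bounds is admissible, including the two bounds themselves. A band that covers each admissible function with probability $1-\alpha$ therefore covers the identified set with probability $1-2\alpha$.
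As in the scalar case, the gain is at most a factor of two in $\alpha$.

This paper shows that the gain becomes unbounded when the curve is assumed to be smooth and the censoring mechanism is left unrestricted.
That is a natural place for the assumption. The bounds depend on the mechanism, and the reason to report bounds is to avoid restricting it.
We find the optimal order of the excess width under both coverage requirements, for every order of smoothness and uniformly from point identification to bounds of fixed width.
With more than two derivatives and bounds of fixed width, covering the function needs no logarithmic correction for multiplicity.
Covering the set with the same average precision takes of order $\log n$ times as many observations.

The closest results concern conditional moment inequalities; see Andrews and Shi (2013) and Chernozhukov, Lee and Rosen (2013).
For finite-dimensional parameters and twice differentiable conditional means, Armstrong (2014) covers the identified set at the rate $(\log n/n)^{2/(4+d)}$. Armstrong and Chan (2016) and Chetverikov (2018) give tests with that rate.
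Armstrong (2015) obtains local power at the rate $n^{-2/(4+d)}$ when an inequality binds at finitely many points with nondegenerate curvature, using asymptotics for a fixed distribution together with pretests.
The exponent $2/(4+d)$ is thus known, as is the usefulness of isolated contact.
Our contribution is to remove the logarithm for a band over an infinite-dimensional class, with coverage under every distribution, and to prove that no band covering the set can do so. We also determine how the gap closes as the bounds approach each other.
We know of no earlier proof that the two requirements have different optimal rates.

Several of our tools are borrowed.
Bands obtained by inverting multiscale tests appear in D\"umbgen (2003), and Bonferroni weights learned from a split sample in Rubin, Dudoit and van der Laan (2006).
That nondegenerate critical points of a smooth function are well separated is a basic idea of quantitative Morse--Sard theory (Yomdin, 1983).
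Our lower bounds use sparse mixtures as in Ingster (1997); Cai, Low and Ma (2014) give related bounds on average width under point identification.
Requiring coverage on a large model while measuring length at smooth distributions follows Armstrong and Koles\'ar (2018), among others.

\paragraph{Remark on scope.}
The results concern rates. We do not optimize constants, and we do not give an efficient algorithm for the edges of the band, which are defined by test inversion.
A researcher who is willing to make \emph{coverage} depend on $s$-fold smoothness of the bounds can use higher-order smoothing and obtain the point-identified rate. Our lower bounds apply to bands that do not rely on that assumption.

\paragraph{Setup.}
We observe $2n$ independent copies of $(X,Y_l,Y_u)\sim F$, where $X\in\X=[0,1]^d$ and $0\le Y_l\le Y_u\le1$.
Let $\mathcal F$ be the set of \emph{all} such distributions.
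For $t\in\{u,l\}$, put $\theta_t(x)=\theta_t(x;F)=\E_F[Y_t\mid X=x]$, and let $\Delta=\theta_u-\theta_l$.
The parameter is $\theta(x)=\E[Y\mid X=x]$ for a latent $Y\in[Y_l,Y_u]$.
A missing outcome is recorded as $(Y_l,Y_u)=(0,1)$.

Fix $s>0$ and let $k=\lceil s\rceil-1$. For a function $f$ on a convex set $D$, define
\[
[f]_{s,D}=\max_{|\beta|=k}\ \sup_{x\ne y\in D}\frac{|\partial^\beta f(x)-\partial^\beta f(y)|}{|x-y|^{s-k}},
\qquad
\|f\|_{s,D}=\max_{|\beta|\le k}\sup_D|\partial^\beta f|+[f]_{s,D}.
\]
We assume $\theta\in\Hc$, where $\Hc$ is a known closed subset of $\Sigma(s,M)=\{f:\|f\|_{s,\X}\le M\}$. The identified set is
\[
\Theta(F)=\{\theta\in\Hc:\theta_l(X)\le\theta(X)\le\theta_u(X)\ \text{a.s.}\}.
\]
A band is a pair $(L,U)$ of universally measurable functions of the data and $x$.
Fix $\alpha\in(0,1)$. We compare three requirements, each imposed for every $F\in\mathcal F$:
\begin{align*}
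\text{pointwise coverage:}\quad&P_F\{L(x)\le\theta(x)\le U(x)\}\ge1-\alpha\quad\text{for each }\theta\in\Theta(F),\ x\in\X;\\
\text{function coverage:}\quad&P_F\{L\le\theta\le U\text{ on }\X\}\ge1-\alpha\quad\text{for each }\theta\in\Theta(F);\\
\text{set coverage:}\quad&P_F\{L\le\theta\le U\text{ on }\X\text{ for all }\theta\in\Theta(F)\}\ge1-\alpha.
\end{align*}
Function coverage is the finite-sample form of the criterion of Imai and Okamoto (2026).
The excess width of a band at $x$ is
\[
\Ex(x)=\{U(x)-\theta_u(x)\}_++\{\theta_l(x)-L(x)\}_+ .
\]

\paragraph{Overview.}
Let $\psi_n=(\log n/n)^{s/(2s+d)}$. For $\delta\in[0,1]$, write $\bar\delta=\delta\vee\psi_n$. For $s>2$, define
\[
\rho_n(\delta,\lambda)=\Big(\frac\lambda n\Big)^{\frac2{4+d}}\bar\delta^{\frac{d(s-2)}{s(4+d)}},
\qquad
\rho_n^\IM(\delta)=\rho_n\big(\delta,\log(e/\bar\delta)\big),
\qquad
\rho_n^\set(\delta)=\rho_n(\delta,\log n).
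\]
For $s\le2$, put $\rho_n^\IM(\delta)=\rho_n^\set(\delta)=\psi_n$.
Under Assumptions \ref{as:1} and \ref{as:2} below, these are the optimal orders of the average excess width under function coverage and set coverage when $\Delta$ is of order $\delta$.
Both are of order $\psi_n$ at $\delta=0$. Their ratio diverges exactly when $s>2$ and $\delta=n^{-o(1)}$.

The reason is geometric.
Since the bounds may be rough, the inequality $\theta\le\theta_u$ can only be checked through averages with nonnegative weights.
The violations that are hardest to detect are then sharp peaks of $\theta$ that just cross $\theta_u$.
Between bounds $\delta$ apart, a smooth function can have a peak of curvature about $\delta^{1-2/s}$. When $s>2$, it can have only about $\delta^{-d/s}$ such peaks.
Function coverage pays for the sharp peaks of one function, whereas set coverage pays for every place where some function could have one.
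A function may also have many flat peaks or long ridges, but these can be tested on larger windows, which offsets their number.

\paragraph{Paper Organization.}
Section \ref{sec:valid} constructs the bands and states their validity. Section \ref{sec:upper} bounds their width, and Section \ref{sec:lower} gives matching lower bounds. Section \ref{sec:proofs} contains the proofs.

\section{Valid Bands and Their Optimal Width}

\subsection{Construction and Validity}\label{sec:valid}

We use the bandwidths $h_j=2^jn^{-1/\{2(s\wedge2)+d\}}$ for integers $j\ge0$ with $h_j\le1$, and the grids $\mathcal G_j=(h_j/\sqrt d)\mathbb Z^d\cap\X$.
Let $\Omega$ be the set of triples $\omega=(j,a,a')$ with $a,a'\in\mathcal G_j$, so that $|\Omega|=O(n^2)$.
The \emph{window} $W_\omega$ consists of the points of $\X$ within distance $h_j$ of the segment $[a,a']$.
Let $N_\omega$ be the number of $i\le n$ with $X_i\in W_\omega$, and let $\avg_\omega$ denote the average over these observations. Define
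\[
T_{u,\omega}(\theta)=N_\omega^{1/2}\avg_\omega\{\theta(X)-Y_u\},
\qquad
T_{l,\omega}(\theta)=N_\omega^{1/2}\avg_\omega\{Y_l-\theta(X)\},
\]
with both equal to zero if $N_\omega=0$.
A test that receives the share $w$ of $\alpha$ uses the critical value
\[
\cv(w)=\sqrt{\tfrac12\log\{1/(\alpha w)\}}.
\]
Equal shares $w_0=1/(4|\Omega|)$ give
\[
\hat C^\set=\{\theta\in\Hc:T_{t,\omega}(\theta)\le\cv(w_0)\text{ for all }t,\omega\}.
\]

For function coverage, the shares may depend on the function being tested. Suppose $s>2$.
Let $\tilde\theta_t$ be a smooth estimator of $\theta_t$ computed from observations $n+1,\dots,2n$.
We use the local polynomial estimator defined before Lemma \ref{lem:pilot}, although validity does not depend on this choice.
For $y\in\X$, let $z_t(y;\theta)$ be the point of
\[
\{z\in\X:\nabla\theta(z)=\nabla\tilde\theta_t(z)\}
\]
nearest to $y$. Ties are broken lexicographically, and $z_t(y;\theta)=y$ if the set is empty.
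Let $q_j(\cdot\mid z)$ be the probability distribution on $\mathcal G_j$ proportional to $(1+|\cdot-z|/h_j)^{-d-1}$. For $\omega=(j,a,a')$, put
\begin{equation}\label{eq:w}
w_{t,\omega}(\theta)=w_0+\frac1{4(j+1)(j+2)}\int_\X q_j\big(a\mid z_t(y;\theta)\big)\,q_j\big(a'\mid z_t(y;\theta)\big)\,dy .
\end{equation}
In words, each critical point of $\theta-\tilde\theta_t$ receives a share of $\alpha$ proportional to the volume of the region nearest to it, and spends that share on nearby windows.
Define
\[
\hat C^\IM=\{\theta\in\Hc:T_{t,\omega}(\theta)\le\cv(w_{t,\omega}(\theta))\text{ for all }t,\omega\}.
\]
For $s\le2$, take $w_{t,\omega}(\theta)=w_0$. In all cases $\hat C^\IM\subseteq\hat C^\set$.

Each set $\hat C$ gives a band with edges $L(x)=\inf_{\theta\in\hat C}\theta(x)$ and $U(x)=\sup_{\theta\in\hat C}\theta(x)$.
These are extrema over sections of Borel sets, so they are universally measurable.
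We write $\Ex^\IM$ and $\Ex^\set$ for the two excess widths.

\begin{theorem}\label{thm:valid}
For every $n\ge2$ and $F\in\mathcal F$,
\[
P_F(\theta\in\hat C^\IM)\ge1-\alpha\ \text{ for each }\theta\in\Theta(F),
\qquad
P_F\{\Theta(F)\subseteq\hat C^\set\}\ge1-\alpha .
\]
Hence the first band has function coverage and the second has set coverage.
\end{theorem}

\subsection{Width of the Bands}\label{sec:upper}

Fix an open cube $D\subseteq(0,1)^d$ and a closed cube $J\subset D$ of positive volume.
The next assumption is used only to evaluate width, and it places no restriction on $F$ outside $D$.
The bands use neither $D$ nor the constants in the assumption.

\begin{assumption}\label{as:1}\mbox{}
\begin{itemize}
\item[(i)] On $D$, the law of $X$ has a density between $p_0>0$ and $1/p_0$.
\item[(ii)] $\|\theta_t\|_{s,D}\le M_1$ for $t\in\{u,l\}$.
\item[(iii)] $\Delta\le\delta$ on $D$.
\end{itemize}
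\end{assumption}

Throughout, $c$, $C$ and $n_0$ denote positive constants that depend only on $s,d,M,\alpha,D,J$ and the constants $p_0,M_1,M_0,\sigma$ in the assumptions.
They do not depend on $F$ or on $\delta\in[0,1]$, both of which may vary with $n$.

\begin{theorem}\label{thm:upper}
Under Assumption \ref{as:1}, for $n\ge n_0$,
\[
\sup_{x\in J}\E_F\,\Ex^\IM(x)\le C\rho_n^\IM(\delta),
\qquad
\E_F\sup_{x\in J}\Ex^\IM(x)\le\E_F\sup_{x\in J}\Ex^\set(x)\le C\rho_n^\set(\delta).
\]
\end{theorem}

Taking $\delta=1$ shows that, for $s>2$, the uniform band has expected excess $O(n^{-2/(4+d)})$ at every point of $J$.

When $\Hc$ imposes a shape or a parametric form, the identified interval for $\theta(x)$ may be narrower than $[\theta_l(x),\theta_u(x)]$.
The next result extends the rate to such intervals, and to those for derivatives and averages, provided the extremal function does not touch the bounds at the edge of $\X$.
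By Theorem \ref{thm:valid}, projections of $\hat C^\IM$ are valid for all functionals at once.

\begin{corollary}\label{cor}
Let $s>2$, let $\Hc$ be convex, and fix an $F$ that satisfies Assumption \ref{as:1} with $D=(0,1)^d$.
Suppose the bounds are continuous on $\X$ and some element of $\Hc$ lies strictly between them.
Let $\phi$ be a linear functional that is continuous on $\Hc$. Suppose $\phi$ has a maximizer $\theta^*$ over $\Theta(F)$ that touches neither bound on $\partial\X$. Then
\[
\E_F\Big\{\sup_{\theta\in\hat C^\IM}\phi(\theta)-\max_{\theta\in\Theta(F)}\phi(\theta)\Big\}_+=O\big(n^{-2/(4+d)}\big).
\]
\end{corollary}

\subsection{Lower Bounds}\label{sec:lower}

\begin{assumption}\label{as:2}\mbox{}
\begin{itemize}
\item[(i)] $\Hc=\Sigma(s,M)$, and $\|\theta_t\|_{s,\X}\le M_0<M$ for $t\in\{u,l\}$.
\item[(ii)] On $D$, $\Delta\ge\delta/2$ and $\sigma_u^2(x):=\operatorname{Var}_F(Y_u\mid X=x)\ge\sigma^2>0$.
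\end{itemize}
\end{assumption}

Under both assumptions, $[\theta_l(x),\theta_u(x)]$ is the sharp identified interval for $\theta(x)$ at each $x\in D$.
For an example, take $M\ge1$, a uniform $X$, and an independent fair binary outcome that is missing independently with probability $\delta\le1/2$.

\begin{theorem}\label{thm:lower}
Let $F$ satisfy Assumptions \ref{as:1} and \ref{as:2}, and let $n\ge n_0$.
\begin{itemize}
\item[(i)] Every band with function coverage has $\E_F\int_J\Ex(x)\,dx\ge c\rho_n^\IM(\delta)$.
\item[(ii)] Every band with set coverage has $\E_F\int_J\Ex(x)\,dx\ge c\rho_n^\set(\delta)$.
\item[(iii)] Every band with function coverage has $\E_F\sup_{x\in J}\Ex(x)\ge c\rho_n^\set(\delta)$.
\item[(iv)] If $s>2$ and $\delta\ge\psi_n$, every band with pointwise coverage has $\E_F\,\Ex(x)\ge c\rho_n(\delta,1)$ at each $x\in J$.
\end{itemize}
\end{theorem}

These bounds hold at each such $F$, even for a band designed with that $F$ in mind.
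Together with Theorem \ref{thm:upper}, parts (i) and (iii) show that $\hat C^\IM$ is rate optimal for both the average and the largest excess.
For $s>2$, parts (i) and (ii) give
\[
\frac{\text{least average excess under set coverage}}{\text{least average excess under function coverage}}
\asymp\left\{\frac{\log n}{\log(e/\bar\delta)}\right\}^{2/(4+d)} .
\]
For $s>2$ and fixed $\delta>0$, part (iv) shows that giving up uniformity in $x$ would gain only a constant factor.
The factor-of-two argument of the introduction does not apply here, because $\Theta(F')$ need not have a largest element at distributions $F'$ close to $F$.

\section{Proofs}\label{sec:proofs}

We write $B(x,r)$ for a closed Euclidean ball and use the operator norm for matrices.
Fix a closed cube $J'\subset D$ and $r_0>0$ such that $B(x,r_0)\subseteq J'$ for all $x\in J$.
Put $b_n=\psi_n^{1/s}$, so that $\{\log n/(nb_n^d)\}^{1/2}=\psi_n$.
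For $s>2$ and $\lambda\in[1,\log n]$, put
\[
\kappa=\bar\delta^{\,1-2/s},\qquad h(\lambda)=\{\lambda/(n\kappa^2)\}^{1/(4+d)}.
\]
Since $b_n^{s-2}\le\kappa\le1$, direct calculation gives
\begin{equation}\label{eq:scale}
\kappa h(\lambda)^2=\Big\{\frac\lambda{nh(\lambda)^d}\Big\}^{1/2}=\rho_n(\delta,\lambda),
\qquad h_0\le h(\lambda)\le b_n .
\end{equation}
For large $n$ we have $1\le\log(e/\bar\delta)\le\log n$.
We also have $\psi_n\le C\rho_n^\IM(\delta)$, because $\rho_n^\IM(0)\asymp\psi_n$ and $\rho_n^\IM$ is within a constant factor of an increasing function of $\delta$.

\subsection{Proofs for Section \ref{sec:valid}}

\begin{proof}[Proof of Theorem \ref{thm:valid}]
The set $\Theta(F)$ is separable in the uniform norm. Hence, almost surely, $T_{t,\omega}(\theta)\le T_{t,\omega}(\theta_t)$ for all $\theta\in\Theta(F)$ and all $t,\omega$.
Condition on $X_1,\dots,X_n$ and on the second half of the sample.
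For a fixed $\theta$, the shares are then constants, and \eqref{eq:w} gives $\sum_{t,\omega}w_{t,\omega}(\theta)\le1$.
Hoeffding's inequality shows that $T_{t,\omega}(\theta_t)>\cv(w)$ has conditional probability at most $\exp\{-2\cv(w)^2\}=\alpha w$.
A union bound proves the first claim.
The same bound with $w=w_0$ concerns an event that does not depend on $\theta$, which proves the second.
\end{proof}

\subsection{Proofs for Section \ref{sec:upper}}

We begin with three lemmas. The first two are standard, and the third contains the geometry.

\begin{lemma}\label{lem:norm}
There are $\varepsilon\in(0,1/4]$ and $C$, depending only on $(s,d)$, with the following property.
Let $B$ be a ball of radius $H$ and let $[f]_{s,B}\le A$. Suppose every ball of radius $\varepsilon H$ inside $B$ contains a point where $|f|\le\eta$. Then
\[
\sup_B|\partial^\beta f|\le C(\eta+AH^s)H^{-|\beta|}\qquad\text{for }|\beta|\le k.
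\]
\end{lemma}

\begin{proof}
Rescale so that $H=1$. Let $P$ be the Taylor polynomial of $f$ of degree $k$ at the center of $B$.
The derivatives of $f-P$ up to order $k$ are bounded by $CA$.
Every point of $B$ is therefore within $2\varepsilon$ of a point of $B$ where $|P|\le\eta+CA$, so
\[
\sup_B|P|\le\eta+CA+2\varepsilon\sup_B|\nabla P|.
\]
By equivalence of norms on polynomials of degree at most $k$, the gradient and all other derivatives of $P$ are bounded by $C'\sup_B|P|$ for some $C'\ge1$. Take $\varepsilon=1/(4C')$.
\end{proof}

We now define $\tilde\theta_t$, using only the second half of the sample.
Fix $\varphi\in C^\infty(\mathbb R^d)$, supported in $[-1,1]^d$, with $\sum_{v\in\mathbb Z^d}\varphi(\cdot-v)=1$.
Tile $\mathbb R^d$ by cubes of side $\varepsilon b_n$, and put $B_v=B(b_nv,\sqrt d\,b_n)$.
Among polynomials $P$ of degree at most $k$, let $P_v$ minimize the largest absolute within-tile average of $P(X_i)-Y_{t,i}$, over the tiles inside $B_v$ that contain data.
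Choose the minimizer whose coefficient vector has least norm, and take $P_v=0$ if there are no such tiles. Set
\[
\tilde\theta_t(x)=\sum_v\varphi(x/b_n-v)P_v(x).
\]

\begin{lemma}\label{lem:pilot}
Under Assumption \ref{as:1} and for $n\ge n_0$, with probability at least $1-C/n$,
\[
\sup_{J'}|\tilde\theta_t-\theta_t|\le C\psi_n,\qquad\|\tilde\theta_t\|_{s,J'}\le C,\qquad t\in\{u,l\}.
\]
\end{lemma}

\begin{proof}
Apply the Chernoff and Hoeffding inequalities to the $O(n)$ tiles in $D$.
With probability at least $1-C/n$, each contains at least $cnb_n^d$ observations, and its average of $Y_t-\theta_t(X)$ is at most $C\psi_n$ in absolute value.
For large $n$, every $B_v$ that meets $J'$ lies in $D$.
On such a ball, the Taylor polynomial of $\theta_t$ attains a criterion value of at most $C\psi_n$.
Hence $f_v=P_v-\theta_t$ has tile averages bounded by $C\psi_n$, and by continuity $|f_v|\le C\psi_n$ somewhere in each tile inside $B_v$.

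Every ball of radius $\varepsilon\sqrt d\,b_n$ contains a tile, and $[f_v]_{s,B_v}\le M_1$.
Lemma \ref{lem:norm} gives $|\partial^\beta f_v|\le Cb_n^{s-|\beta|}$ on $B_v$.
By the Leibniz rule, $\varphi(\cdot/b_n-v)f_v$ is bounded by $C\psi_n$ and has H\"older norm at most $C$.
These functions sum to $\tilde\theta_t-\theta_t$ on $J'$, and each point lies in at most $3^d$ of their supports.
\end{proof}

The next lemma finds a tube near $x$ on which a function stays almost as high as at $x$.
The tube is long unless $x$ is close to an isolated critical point.

\begin{lemma}\label{lem:geom}
Let $\gamma\in(0,1]$, let $A,K,h>0$, and let $m\ge1$ be an integer. Put $R_\ell=\{K/(2A\ell^2)\}^{1/\gamma}$ and suppose $16m^3h\le R_m$.
Let $g$ be twice continuously differentiable on $B(x,R_1)$, with
\[
\|\nabla^2g(x)\|\le K,\qquad\|\nabla^2g(y)-\nabla^2g(x)\|\le A|y-x|^\gamma .
\]
Then there are $\ell\in\{1,\dots,m\}$ and unit vectors $v_0,v_1$ such that:
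\begin{itemize}
\item[(i)] $g\ge g(x)-17Kh^2$ at all points within $3h/2$ of the segment $\{x+\frac32hv_0+\tau v_1:0\le\tau\le\ell h\}$.
\item[(ii)] If $\ell<m$, then $g$ has exactly one critical point $z$ in $B(x,R_{\ell+1})$, and $|z-x|\le4(\ell+1)^3h\le R_{\ell+1}/4$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $p=\nabla g(x)$ and $V=\nabla^2g(x)$. Choose $v_0$ with $p=|p|v_0$.
Let $\ell$ be the largest element of $\{1,\dots,m\}$ that satisfies at least one of
\[
\text{(a) }\ell=1,\qquad\text{(b) }|p|\ge K\ell h,\qquad\text{(c) }\lambda_{\max}(V)\ge-K/\ell^2 .
\]
A point as in (i) has the form $x+y$ with $y=\tau v_1+y'$, where $|y'|\le3h$ and $p^\top y'\ge0$.
Since $|y|\le4\ell h\le R_m$, Taylor's theorem gives
\[
g(x+y)-g(x)\ge Q(y)-\tfrac12AR_m^\gamma(4mh)^2=Q(y)-4Kh^2,
\qquad Q(y):=p^\top y+\tfrac12y^\top Vy .
\]
In case (a), take $v_1=v_0$. Then $Q(y)\ge-8Kh^2$.
In case (b), again take $v_1=v_0$. Then
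\[
Q(y)\ge K\ell h\tau-K\tau^2-9Kh^2\ge-9Kh^2.
\]
In case (c), let $v_1$ be an eigenvector for $\lambda_{\max}(V)$ with $p^\top v_1\ge0$.
The component of $y$ along $v_1$ has length at most $4\ell h$, and the orthogonal component has length at most $3h$.
Thus $Q(y)\ge-\frac12(16+9)Kh^2$. This proves (i).

If $\ell<m$, then $\ell'=\ell+1$ satisfies neither (b) nor (c).
On $B(x,R_{\ell'})$, all eigenvalues of $\nabla^2g$ are therefore at most $-K/(2\ell'^2)$. So $g$ is strictly concave on this ball, and
\[
g(x+y)-g(x)\le K\ell'h|y|-\frac{K|y|^2}{4\ell'^2}<0\qquad\text{when }4\ell'^3h<|y|\le R_{\ell'} .
\]
Also $4\ell'^3h\le R_m/4\le R_{\ell'}/4$.
The maximizer of $g$ over the ball is thus interior, and it is the only critical point there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We bound the upper edge. The argument for the lower edge is the same with signs reversed.

\emph{Step 1: a good event.}
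The quantity $nh_0^d$ is a positive power of $n$, and $|\Omega|=O(n^2)$.
By the Chernoff and Hoeffding inequalities, there is an event $G$ with $P_F(G)\ge1-C/n$ on which the conclusions of Lemma \ref{lem:pilot} hold and every window $W_\omega\subset D$ satisfies
\[
N_\omega\ge cn\operatorname{vol}(W_\omega),\qquad|\avg_\omega\{Y_t-\theta_t(X)\}|\le C(\log n/N_\omega)^{1/2}.
\]
Excess widths are at most $2M+2$, so the complement of $G$ contributes $O(1/n)$ to their expectations.
From now on we work on $G$.
For $\theta\in\hat C^\set$ and any window in $D$ with bandwidth $h$,
\begin{equation}\label{eq:avg}
-\delta-C\Big(\frac{\log n}{nh^d}\Big)^{1/2}\le\avg_\omega(\theta-\theta_u)\le C\Big(\frac{\log n}{nh^d}\Big)^{1/2}.
\end{equation}

We will use the following windows. Take $x\in J$, a bandwidth $h_j\le r_0/3$, and a vector $p=|p|v_0$ with $|v_0|=1$. Choose $a\in\mathcal G_j$ within $h_j/2$ of $x+\frac32h_jv_0$.
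Every $y\in W_{(j,a,a)}$ satisfies $|y-x|\le3h_j$ and $p^\top(y-x)\ge0$.
We call this the \emph{uphill window} for $p$.

\emph{Step 2: the case $s\le2$.}
Let $\theta\in\hat C^\set$, $x\in J$ and $f=\theta-\theta_u$. Take a bandwidth $h\in[b_n,2b_n)$.
Use the uphill window for $p=\nabla f(x)$, or for $p=0$ if $s\le1$.
On it, $f\ge f(x)-Ch^s$.
Then \eqref{eq:avg} gives $f(x)\le C\psi_n$, which proves the theorem in this case.

\emph{Step 3: curvature and the set rate.}
Now let $s>2$. Fix $\theta\in\hat C^\set$ and $x\in J$, and put $g=\theta-\tilde\theta_u$. Then $\|g\|_{s,J'}\le C$.
Every ball of radius $3b_n$ in $J'$ contains a window with bandwidth in $[b_n,2b_n)$.
By \eqref{eq:avg}, Lemma \ref{lem:pilot} and continuity, it contains a point where $|g|\le C\bar\delta$.
Put $H=\min\{3\bar\delta^{1/s}/\varepsilon,r_0\}$. Then $H\asymp\bar\delta^{1/s}$, and $\varepsilon H\ge3b_n$ for large $n$.
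Lemma \ref{lem:norm} gives a constant $C_1$ such that
\begin{equation}\label{eq:curv}
\sup_{B(x,H)}\|\nabla^2g\|\le K:=C_1\kappa .
\end{equation}
Take a bandwidth $h\in(h(\log n)/2,h(\log n)]$. By \eqref{eq:scale}, $3h\le H$.
On the uphill window for $\nabla g(x)$, we therefore have $g\ge g(x)-5Kh^2$.
Combining this with \eqref{eq:scale}, \eqref{eq:avg} and Lemma \ref{lem:pilot} gives $\theta(x)-\theta_u(x)\le C\rho_n^\set(\delta)$.
The bound is uniform in $\theta$ and $x$. Since $\hat C^\IM\subseteq\hat C^\set$, the second assertion follows.

\emph{Step 4: a window with a small critical value.}
Put
\[
\lambda=\log(e/\bar\delta),\qquad\gamma=(s-2)\wedge1,\qquad\eta=\gamma/\{4(4+d)\}.
\]
If $\kappa<n^{-\eta}$, then $\lambda\ge\eta\log n$ and the first assertion follows from Step 3.
So suppose $\kappa\ge n^{-\eta}$.
Take $h=h_j\in(h(\lambda)/2,h(\lambda)]$ and $m=\lceil\log n\rceil$.

Fix $x\in J$ and $\theta\in\hat C^\IM$, and define $g$ as in Step 3.
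Choose a constant $A$ that bounds the $\gamma$-H\"older constant of $\nabla^2g$ on $J'$ and is large enough that $R_1\le r_0$.
For large $n$,
\[
h\le n^{-1/\{2(4+d)\}},\qquad R_m\ge c\,m^{-2/\gamma}n^{-1/\{4(4+d)\}} .
\]
Hence $16m^3h\le R_m$, and Lemma \ref{lem:geom} applies by \eqref{eq:curv}.
Round the endpoints of its segment to $a,a'\in\mathcal G_j$, moving each by at most $h/2$, and put $\omega=(j,a,a')$. Then
\begin{equation}\label{eq:tube}
g\ge g(x)-17Kh^2\quad\text{on }W_\omega .
\end{equation}
Moreover, $\omega$ belongs to the nonrandom set
\[
\Omega_\ell(x)=\{(j,a,a')\in\Omega:\ |a-x|\le2h,\ (\ell-1)h\le|a-a'|\le(\ell+1)h\},
\]
where $j$ is the index just chosen.
This set has at most $C\ell^d$ elements. Each of its windows lies in $J'$ and has volume at least $c\ell h^d$.

We claim that
\begin{equation}\label{eq:share}
\log\{1/w_{u,\omega}(\theta)\}\le C\lambda\ell .
\end{equation}
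If $\ell=m$, this follows from $\log(1/w_0)\le C\log n$.
If $\ell<m$, let $z$ be the critical point in Lemma \ref{lem:geom}(ii) and put $R=R_{\ell+1}$.
Any $y\in B(x,R/4)$ is within $R/2$ of $z$ and at least $3R/4$ away from every other critical point. Thus $z_u(y;\theta)=z$ on this ball.
Both $a$ and $a'$ are within $C\ell^3h$ of $z$, and the sum that normalizes $q_j$ is at most $C$. So \eqref{eq:w} gives
\[
w_{u,\omega}(\theta)\ge c\,(j+2)^{-2}(\kappa/\ell^2)^{d/\gamma}\ell^{-6(d+1)} .
\]
Since $\log(1/\kappa)\le\lambda$ and $2^j\le(\lambda/\kappa^2)^{1/(4+d)}$, this proves \eqref{eq:share}.

The function $\theta$ passes the test on $W_\omega$, and $N_\omega\ge cn\ell h^d$. By \eqref{eq:share} and \eqref{eq:scale},
\begin{equation}\label{eq:pass}
\avg_\omega\{\theta(X)-Y_u\}\le C\Big(\frac{\lambda\ell}{n\ell h^d}\Big)^{1/2}\le C\rho_n^\IM(\delta).
\end{equation}

\emph{Step 5: the noise.}
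The window of Step 4 depends on $\theta$, so we bound the noise over all candidates. Let
\[
\xi=\max_{\ell\le m}\ \max_{\omega\in\Omega_\ell(x)}\big[\avg_\omega\{Y_u-\theta_u(X)\}\big]_+ .
\]
By \eqref{eq:tube}, \eqref{eq:pass} and Lemma \ref{lem:pilot}, on $G$,
\[
\sup_{\theta\in\hat C^\IM}\theta(x)-\theta_u(x)\le17Kh^2+C\psi_n+C\rho_n^\IM(\delta)+\xi\le C\rho_n^\IM(\delta)+\xi .
\]
For $v\ge1$, Hoeffding's inequality conditional on the covariates gives
\[
P_F\big(\{\xi>v(nh^d)^{-1/2}\}\cap G\big)\le\sum_{\ell\ge1}C\ell^de^{-c\ell v^2}\le Ce^{-cv^2}.
\]
Hence $\E_F[\xi\mathbf 1_G]\le C(nh^d)^{-1/2}\le C\rho_n^\IM(\delta)$, which proves the first assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By continuity and full support, $\Theta(F)=\{\theta\in\Hc:\theta_l\le\theta\le\theta_u\text{ on }\X\}$.
We are maximizing a linear functional over a convex set, subject to affine inequalities in $C(\X)$ that some point satisfies strictly.
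The Lagrange multiplier theorem for such problems (Luenberger, 1969, Section 8.3, Theorem 1) gives finite nonnegative measures $\mu_u,\mu_l$ such that
\[
\phi(\theta)-\phi(\theta^*)\le\int(\theta-\theta_u)\,d\mu_u+\int(\theta_l-\theta)\,d\mu_l\qquad\text{for all }\theta\in\Hc,
\]
and both integrals vanish at $\theta^*$.
Thus $\mu_t$ is supported on the compact set $\{\theta^*=\theta_t\}$. Both of these sets lie in some closed cube $J\subset(0,1)^d$.
For $\theta\in\hat C^\IM$, the right side is at most $\int_J\Ex^\IM\,d(\mu_u+\mu_l)$.
Take expectations and apply Theorem \ref{thm:upper} with $\delta=1$.
\end{proof}

\subsection{Proofs for Section \ref{sec:lower}}

One hidden peak forces a band to be wide somewhere.
To show that it must be wide at a positive fraction of points, we hide many peaks.

\begin{lemma}\label{lem:many}
Let $\Lambda_1,\dots,\Lambda_N$ be positive random variables under a probability $P$. For $S\subseteq\{1,\dots,N\}$, put $\Lambda_S=\prod_{i\in S}\Lambda_i$.
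Suppose that, for some $\mu\ge0$ and all $S,S',i$,
\[
\E\Lambda_S=1,\qquad\E\Lambda_S\Lambda_{S'}\le e^{\mu|S\cap S'|},\qquad\E\log\Lambda_i\ge-\mu .
\]
Let $dP_S=\Lambda_S\,dP$, and let $\hat S$ be a random subset of $\{1,\dots,N\}$ with $P_S(S\subseteq\hat S)\ge1-\alpha$ for every $S$.
There are $c_\alpha>0$ and $N_\alpha$, depending only on $\alpha$, such that $N\ge N_\alpha$ and $\mu\le c_\alpha\log N$ imply $\E|\hat S|\ge c_\alpha N$.
\end{lemma}

\begin{proof}
Put $A=32e/(1-\alpha)^2$ and suppose $\mu\le(\log N)/(6A)$.
Call $i$ \emph{small} if $\Lambda_i<e^{-A(1+\mu)}$.
Since $\E(\log\Lambda_i)_+\le\E\Lambda_i=1$, we have $\E(-\log\Lambda_i)_+\le1+\mu$. So $i$ is small with probability at most $1/A$.
Let $G_1$ be the event that more than $N/4$ indices are small. Then $P(G_1)\le4/A=(1-\alpha)^2/(8e)$.
Let $G_2=\{|\hat S|\ge N/2\}$.

Draw $S$ by including each index independently with probability $\pi=N^{-2/3}$, and then draw the data from $P_S$.
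The marginal law $\bar P$ of the data satisfies
\[
\E(d\bar P/dP)^2\le\{1+\pi^2(e^\mu-1)\}^N\le\exp(N^{-1/3}e^\mu)\le e .
\]
Given the data, the events $\{i\in S\}$ are independent, with odds $\pi\Lambda_i/(1-\pi)$.
Outside $G_1\cup G_2$, at least $N/4$ indices are neither small nor in $\hat S$.
There the conditional probability of $S\subseteq\hat S$ is at most
\[
\prod_{i\notin\hat S}(1+\pi\Lambda_i)^{-1}\le(1+e^{-A}N^{-5/6})^{-N/4}\le\frac{1-\alpha}2
\]
for large $N$.
The unconditional probability is at least $1-\alpha$, so $\bar P(G_1\cup G_2)\ge(1-\alpha)/2$.
By the Cauchy--Schwarz inequality, $P(G_1\cup G_2)\ge(1-\alpha)^2/(4e)$.
Therefore $P(G_2)\ge(1-\alpha)^2/(8e)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: scales.}
We use bumps of radius $H$ and height $\bar r$, which cross the upper bound by $r$ within a radius $h$.
Choose $c_1>0$ small, and then $c_2>0$ small given $c_1$.
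In the \emph{narrow case}, where $s\le2$ or $\delta<\psi_n$, take
\[
\lambda=\log n,\qquad H=h=c_1b_n,\qquad\bar r=r=c_2\psi_n .
\]
Both rates are then of order $\psi_n$.
In the \emph{wide case}, where $s>2$ and $\delta\ge\psi_n$, take a value $\lambda\in[1,\log n]$ specified below and
\[
H=c_1\delta^{1/s},\qquad h=c_1h(\lambda),\qquad\bar r=c_2\delta,\qquad r=c_2\rho_n(\delta,\lambda).
\]
In both cases, using \eqref{eq:scale} in the second,
\[
h\le H\le c_1,\qquad h\le c_1b_n,\qquad r/\bar r=h^2/H^2,\qquad\bar r-r\le\delta/2,\qquad nr^2h^d=c_2^2c_1^d\lambda .
\]
We take $c_1\le r_0$, so that $B(z,H)\subseteq J'$ for $z\in J$.

\emph{Step 2: alternatives.}
Let $\chi(y)=(1-|y|^2)_+^{k+2}$. Fix a smooth $\zeta$ with values in $[0,1]$ that is supported in $D$ and equals one on $J'$.
For finite $S\subset J$ and $z\in J$, define
\[
\theta_S=\theta_u-(\bar r-r)\zeta+\bar r\sum_{z\in S}\chi\Big(\frac{\cdot-z}H\Big),
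\qquad
f_z=\Big\{\bar r\chi\Big(\frac{\cdot-z}H\Big)-(\bar r-r)\Big\}_+ .
\]
Then $0\le f_z\le r$. Since $\chi(y)\le(1-|y|^2)_+$, we have $f_z(x)=0$ whenever $|x-z|\ge h$.
For a $2h$-separated set $S$, define $F_S$ by
\[
\frac{dF_S}{dF}=1+\sum_{z\in S}\nu_z=\prod_{z\in S}(1+\nu_z),
\qquad
\nu_z=f_z(X)\frac{Y_u-\theta_u(X)}{\sigma_u^2(X)},
\]
where $\nu_z=0$ if $f_z(X)=0$.
The $\nu_z$ have disjoint supports and conditional mean zero given $X$, and $|\nu_z|\le r/\sigma^2\le1/2$.
So $F_S\in\mathcal F$, and the law of $X$ is unchanged.
The upper bound becomes $\theta_u(\cdot;F_S)=\theta_u+\sum_{z\in S}f_z$.
The lower bound changes only where some $f_z>0$, and by at most $r/\sigma^2$.

Let $\Lambda_z$ be the product of $1+\nu_z$ over the $2n$ observations.
For subsets $S,S'$ of a $2h$-separated set,
\[
\E_F\Lambda_S\Lambda_{S'}=\Big(1+\sum_{z\in S\cap S'}\E_F\nu_z^2\Big)^{2n}.
\]
Also $\log(1+v)\ge v-v^2$ for $|v|\le1/2$.
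The moment conditions of Lemma \ref{lem:many} therefore hold with
\begin{equation}\label{eq:mu}
\mu=2n\sup_{z\in J}\E_F\nu_z^2\le Cnr^2h^d\le Cc_2^2\lambda ,
\end{equation}
where $C$ does not depend on $c_1$ or $c_2$.

\emph{Step 3: identified sets.} We prove two claims.

(a) \emph{If $S$ is $2H$-separated, then $\theta_S\in\Theta(F_S)$, and $\theta_S(z)=\theta_u(z)+r$ for $z\in S$.}
The bumps do not overlap. This gives the stated values, and also
\[
\|\theta_S-\theta_u\|_{s,\X}\le C\bar rH^{-s}=Cc_2c_1^{-s}\le M-M_0 .
\]
Where some $f_z>0$, the function $\theta_S$ equals $\theta_u(\cdot;F_S)$, which is at least $\theta_l(\cdot;F_S)$ because $Y_u\ge Y_l$.
Elsewhere the bounds are unchanged, and $\theta_u\ge\theta_S\ge\theta_u-(\bar r-r)\zeta\ge\theta_l$.

(b) \emph{In the wide case, if $S$ is $2h$-separated, then $\theta_{\{z\}}\in\Theta(F_S)$ for every $z\in S$.}
By (a), $\theta_{\{z\}}\in\Hc$ and $\theta_{\{z\}}\le\theta_u+f_z\le\theta_u(\cdot;F_S)$.
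Since $\bar r+r/\sigma^2\le c_2(1+\sigma^{-2})\delta\le\delta/2$, on $D$ we have
\[
\theta_{\{z\}}\ge\theta_u-\bar r\ge\theta_l+r/\sigma^2\ge\theta_l(\cdot;F_S).
\]
Outside $D$, $\theta_{\{z\}}=\theta_u$ and the bounds are unchanged.

\emph{Step 4: parts (i) and (ii).}
For a spacing $\tau\in\{2H,2h\}$ and an offset $y\in[0,\tau)^d$, put
\[
Z_y=(y+\tau\mathbb Z^d)\cap J,\qquad N=|Z_y|,\qquad\hat S=\{z\in Z_y:U(z)\ge\theta_u(z;F)+r\}.
\]
For small $c_1$, we have $N\ge\operatorname{vol}(J)(2\tau)^{-d}\ge N_\alpha$.

For (i), take $\tau=2H$, with $\lambda=\log(e/\delta)$ in the wide case.
Function coverage and (a) give $P_{F_S}(S\subseteq\hat S)\ge1-\alpha$ for every $S\subseteq Z_y$.
For (ii), the narrow case follows from (i). In the wide case, take $\tau=2h$ and $\lambda=\log n$. Set coverage and (b) then give the same inequality.

With each of these choices, $\log N\ge c\lambda$ when $c_1$ is small.
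By \eqref{eq:mu}, Lemma \ref{lem:many} applies when $c_2$ is small. Hence
\[
\E_F\int_J\Ex(x)\,dx=\int_{[0,\tau)^d}\E_F\sum_{z\in Z_y}\Ex(z)\,dy\ge rc_\alpha\int_{[0,\tau)^d}|Z_y|\,dy=rc_\alpha\operatorname{vol}(J),
\]
which proves (i) and (ii).

\emph{Step 5: parts (iii) and (iv).}
For (iii), take $\tau=2h$, $\lambda=\log n$ and any offset.
By (a), the event $\hat S\ne\emptyset$ has probability at least $1-\alpha$ under each $F_{\{z\}}$ with $z\in Z_y$.
The uniform mixture of the corresponding sample laws has a likelihood ratio with second moment at most $1+e^\mu/N\le2$.
The Cauchy--Schwarz inequality gives $P_F(\hat S\ne\emptyset)\ge(1-\alpha)^2/2$, and on this event $\sup_J\Ex\ge r$.

For (iv), take $\lambda=1$ and $S=\{x\}$.
Pointwise coverage, (a) and the Cauchy--Schwarz inequality give $P_F\{U(x)\ge\theta_u(x)+r\}\ge(1-\alpha)^2e^{-\mu}\ge c$.
\end{proof}

\section*{References}
\small
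\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Andrews, D. W. K. and Shi, X. (2013). Inference based on conditional moment inequalities. \emph{Econometrica}, 81.
\item Armstrong, T. B. (2014). Weighted KS statistics for inference on conditional moment inequalities. \emph{Journal of Econometrics}, 181.
\item Armstrong, T. B. (2015). Asymptotically exact inference in conditional moment inequality models. \emph{Journal of Econometrics}, 186.
\item Armstrong, T. B. and Chan, H. P. (2016). Multiscale adaptive inference on conditional moment inequalities. \emph{Journal of Econometrics}, 194.
\item Armstrong, T. B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica}, 86.
\item Cai, T. T., Low, M. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. \emph{Journal of the American Statistical Association}, 109.
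\item Chernozhukov, V., Lee, S. and Rosen, A. M. (2013). Intersection bounds: Estimation and inference. \emph{Econometrica}, 81.
\item Chetverikov, D. (2018). Adaptive tests of conditional moment inequalities. \emph{Econometric Theory}, 34.
\item D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves. \emph{Bernoulli}, 9.
\item Horowitz, J. L. and Manski, C. F. (2000). Nonparametric analysis of randomized experiments with missing covariate and outcome data. \emph{Journal of the American Statistical Association}, 95.
\item Imai, S. and Okamoto, Y. (2026). Uniform confidence bands for infinite-dimensional partially identified parameters. arXiv:2606.21224.
\item Imbens, G. W. and Manski, C. F. (2004). Confidence intervals for partially identified parameters. \emph{Econometrica}, 72.
\item Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Mathematical Methods of Statistics}, 6.
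\item Luenberger, D. G. (1969). \emph{Optimization by Vector Space Methods}. Wiley.
\item Manski, C. F. and Tamer, E. (2002). Inference on regressions with interval data on a regressor or outcome. \emph{Econometrica}, 70.
\item Rubin, D., Dudoit, S. and van der Laan, M. (2006). A method to increase the power of multiple testing procedures through sample splitting. \emph{Statistical Applications in Genetics and Molecular Biology}, 5.
\item Stoye, J. (2009). More on confidence intervals for partially identified parameters. \emph{Econometrica}, 77.
\item Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. \emph{Mathematische Annalen}, 264.
\end{list}

\end{document}
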